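# Regret-Matching with Infinitely Many Strategies: An Inverse-Square Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the convergence theorem of Hart and Mas-Colell for regret-matching from finite games to all games with compact metric strategy sets, continuous payoffs and at most countably many players. Each player fixes weights $w(k)$ on a countable dense set of strategies, and switches to $k$ with probability $w(k)$ times his regret. If $\sum_k\sqrt{w(k)}<\infty$, the empirical distributions of play converge almost surely to the set of correlated equilibria. The condition is sharp up to logarithmic factors. In particular, weights of order $k^{-a}$ succeed in every game when $a>2$. For every $1<a<2$ there is a three-player game in which, almost surely, play does not converge even to the set of coarse correlated equilibria.

## 1. Introduction

A correlated equilibrium (Aumann [1974]) is a distribution over strategy profiles under which no player gains by replacing his recommended strategy with a function of it. The notion is not tied to finite games. Hart and Schmeidler [1989] proved existence for compact strategy sets and continuous payoffs, with any number of players.

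The simplest known dynamic foundation for it is, however, a result about finite games. In the regret-matching procedure of Hart and Mas-Colell [2000], a player who has just used $j$ switches to $k$ with probability $R(j,k)/\mu$. Here $R(j,k)$ is his average regret for not having used $k$ in place of $j$. Their Main Theorem says that the empirical distribution of play approaches the set of correlated equilibria. The constant $\mu$ has to grow with the number of strategies, and the constants in the proof grow with it.

Our question is: *Does regret-matching lead to correlated equilibrium when there are infinitely many strategies?*

Other procedures are known to do so, notably those of Stoltz and Lugosi [2007], which solve a fixed-point problem in each period (see Section 5). We keep the original rule and only let $\mu$ depend on the strategy being considered. Each player fixes a countable dense menu of strategies and summable weights $w(k)$ on it. He then switches from $j$ to $k$ with probability $w(k)R(j,k)$. There are no grids to refine, no restarts and no parameters that vary with time.

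One might expect any positive weights to work. They do not. Our Main Theorem gives convergence in every compact continuous game when the *square roots* of the weights are summable. Theorem B shows that slightly heavier tails can destroy convergence with probability one. For weights of order $k^{-a}$, the critical exponent is $a=2$.

The reason is that regrets are averaged over the whole past. A strategy first tried at time $t$ is typically kept for a number of periods of order at least $\sqrt t$, however badly it does. Rarely used strategies thus act as traps, and the tail of the weights determines whether the player can spend a fixed share of his time in them.

Section 2 states the Main Theorem. Section 3 derives it from two estimates that do not involve the number of strategies (Theorem A). Section 4 treats heavy tails, and Section 5 discusses related work and what remains open. Theorems A and B are proved in Appendices 1 and 2.

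## 2. The Model and Main Result

Let $\Gamma=(N,(S^i)_{i\in N},(u^i)_{i\in N})$ be a game with a finite or countable set of players $N$. Each $S^i$ is a compact metric space, and each $u^i$ is continuous on $S:=\prod_iS^i$ in the product topology. For a Borel probability measure $\psi$ on $S$, put
$$\operatorname{gap}^i(\psi):=\sup_\varphi\int\big[u^i(\varphi(s^i),s^{-i})-u^i(s)\big]\,d\psi(s),$$
where $\varphi$ ranges over all Borel maps from $S^i$ to itself.

**Definition:** $\psi$ is a *correlated equilibrium* if $\operatorname{gap}^i(\psi)=0$ for all $i$. It is a *coarse correlated equilibrium* if no player gains from a constant map $\varphi$.

Player $i$ has a *menu* $K^i$, which is a finite or countable dense subset of $S^i$, and summable *weights* $w^i(k)>0$, $k\in K^i$. We ignore players with only one strategy. Given the history $h_t=(s_1,\dots,s_t)$, define for $j,k\in K^i$
$$D^i_t(j,k):=\frac1t\sum_{\tau\le t:\ s^i_\tau=j}\big[u^i(k,s_\tau^{-i})-u^i(s_\tau)\big],\qquad R^i_t(j,k):=[D^i_t(j,k)]^+.\tag{2.1}$$
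If $s^i_t=j$, the play probabilities at time $t+1$ are
$$p^i_{t+1}(k):=w^i(k)R^i_t(j,k)\quad(k\ne j),\qquad p^i_{t+1}(j):=1-\sum_{k\ne j}p^i_{t+1}(k).\tag{2.2}$$
Players randomize independently. The first profile $s_1\in\prod_iK^i$ is arbitrary; if it is random, we condition on it.

Let $\Delta^i$ be the largest change in $u^i$ that player $i$ can cause by changing his own strategy. As part of the procedure we require
$$\Delta^i\,\sup_j\sum_{k\ne j}w^i(k)<1,\tag{2.3}$$
so that the probability of staying is bounded away from zero. Let $z_t$ be the empirical distribution of $s_1,\dots,s_t$.

> **Main Theorem:** *Suppose that every player $i$ follows (2.2), with weights satisfying*
> $$\sum_{k\in K^i}\sqrt{w^i(k)}<\infty.\tag{2.4}$$
> *Then, almost surely, $\operatorname{gap}^i(z_t)\to0$ for every $i$, and $z_t$ converges in the weak topology to the set of correlated equilibria of $\Gamma$.*

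Three comments are in order.

(1) In a finite game take $K^i=S^i$ and $w^i\equiv1/\mu$. Then (2.2) is the original procedure, (2.3) reads $\mu>(|S^i|-1)\Delta^i$, and (2.4) is automatic. The theorem of Hart and Mas-Colell is thus a special case.

(2) No convexity or concavity is assumed. Deviations range over all of $S^i$, not just the menu, and may be discontinuous.

(3) A player needs to evaluate only one regret per period. He draws a proposal $k\ne j$ with probability $\Delta^iw^i(k)$, and accepts it with probability $R^i_t(j,k)/\Delta^i$.

## 3. No Regret with Infinitely Many Strategies

In a finite game it suffices to show that each $R^i_t(j,k)$ tends to zero. Here it does not: a player who never repeats a strategy has all regrets of order at most $1/t$, whatever he plays. We need to control a sum over $j$.

Fix a player $i$, and omit his index when possible. If $\Delta^i=0$ his gap is always zero, so assume $\Delta^i>0$. Replace $u^i$ by $(u^i-\min_ku^i(k,\cdot))/\Delta^i$ and $w^i$ by $\Delta^iw^i$. Play is unchanged, and now
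$$0\le u\le1,\qquad \beta:=1-\sup_j\sum_{k\ne j}w(k)>0.$$
Put
$$\|R_t(j)\|:=\Big(\sum_kw(k)R_t(j,k)^2\Big)^{1/2},\qquad \rho_t:=\sum_j\|R_t(j)\|^2.$$
Since $\|R_t(j)\|$ is at most the empirical frequency of $j$, we have $\rho_t\le1$.

For a finite set of players $F\ni i$, let $\varepsilon_F$ be the supremum of $|u(s)-u(s')|$ over profiles that agree on $F$. By uniform continuity, $\inf_F\varepsilon_F=0$.

> **Theorem A:** *Suppose that every player follows (2.2); condition (2.4) is not assumed. There is a constant $C$, depending only on $\beta$, such that:*
>
> *(i) For every finite $F\ni i$,*
> $$\mathbf E[\rho_t]\le C\big[(|F|/t)^{1/3}+\varepsilon_F^2\big]\ \text{ for all }t,\qquad \limsup_{t\to\infty}\rho_t\le C\varepsilon_F^2\ \text{ a.s.}$$
>
> *(ii) For every $j\in K^i$ other than $s^i_1$,*
> $$\mathbf E\Big[\sup_t\|R_t(j)\|\Big]\le C\sqrt{w(j)}.$$

The link with correlated equilibria is as follows.

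**Proposition:** Along any sequence of plays from the menus, $\sum_j\|R^i_t(j)\|\to0$ implies that $\operatorname{gap}^i(z_t)\to0$, and that $\operatorname{gap}^i(\psi)=0$ for every weak accumulation point $\psi$ of $(z_t)$.

*Proof:* Let $\delta>0$. Uniform continuity and density give a finite set $L\subset K^i$ and a Borel map $\pi:S^i\to L$ with $|u(k,\cdot)-u(\pi(k),\cdot)|\le\delta$ for all $k$. Hence
$$\operatorname{gap}^i(z_t)\le\delta+\sum_j\max_{k\in L}R_t(j,k)\le\delta+\big(\min_Lw\big)^{-1/2}\sum_j\|R_t(j)\|,\tag{3.1}$$
which proves the first claim.

Now fix $\psi$ and a Borel map $\varphi$. Choose compact sets $A_k\subset(\pi\circ\varphi)^{-1}(k)$, $k\in L$, such that $\psi(s^i\in\bigcup_kA_k)\ge1-\delta$. They are disjoint, so there are continuous $f_k\ge0$ with $\sum_kf_k\le1$ and $f_k=1$ on $A_k$. The continuous function
$$f(s):=\sum_{k\in L}f_k(s^i)\,[u(k,s^{-i})-u(s)]$$
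is the gain from a randomized deviation. Thus $\int f\,dz_t\le\operatorname{gap}^i(z_t)$, and so $\int f\,d\psi\le0$. Outside a set of $\psi$-measure at most $\delta$, $f$ equals the gain from $\pi\circ\varphi$. Therefore $\varphi$ gains at most $3\delta$ under $\psi$. ∎

*Proof of the Main Theorem:* By Theorem A(i), $\rho_t\to0$ a.s., so $\|R_t(j)\|\to0$ for each $j$. By Theorem A(ii) and (2.4), $\sum_j\sup_t\|R_t(j)\|<\infty$ a.s. Dominated convergence gives $\sum_j\|R_t(j)\|\to0$ a.s. Apply the Proposition to each of the countably many players. Every accumulation point of $(z_t)$ is then a correlated equilibrium, and the space of probability measures on $S$ is compact and metrizable. ∎

**Remark:** The argument is quantitative. Let $N$ be finite, $S^i=[0,1]^d$, and $u^i$ Lipschitz. Enumerate the menu so that its first $l$ points form an $O(l^{-1/d})$-net, and let $w(k)\asymp k^{-a}$ with $a>2$. Use (i) and Cauchy–Schwarz for $s^i_1$ and the first $J$ strategies, and (ii) for the rest. Then (3.1) gives
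$$\mathbf E[\operatorname{gap}^i(z_t)]=O\big(l^{-1/d}+l^{a/2}(J^{1/2}t^{-1/6}+J^{1-a/2})\big).$$
Optimizing over $l$ and $J$ yields $O\big(t^{-(a-2)/(3(a-1)(2+ad))}\big)$.

## 4. The Case of Heavy Tails

For positive summable weights $w$ on a countably infinite set $K$, put
$$L_m:=2^m\sum_{k:\ w(k)\le4^{-m}}w(k),\qquad m=0,1,\dots$$
Exchanging the order of summation shows that (2.4) is equivalent to $\sum_mL_m<\infty$. The converse result holds under the reciprocal condition.

> **Theorem B:** *Suppose that $\sum_m1/L_m<\infty$, and fix $k^\circ\in K$. There is a three-player game, with compact countable strategy sets and continuous payoffs, with the following properties. Player 1 has menu $K$ and weights $w$. Players 2 and 3 have weights satisfying (2.4). Condition (2.3) holds for all three. When they follow (2.2) from any initial profile,*
> $$\limsup_{t\to\infty}\frac1t\sum_{\tau\le t}\big[u^1(k^\circ,s^{-1}_\tau)-u^1(s_\tau)\big]>0\quad\text{a.s.}$$
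> *In particular, $(z_t)$ almost surely has an accumulation point that is not a coarse correlated equilibrium.*

If $w(k)\asymp k^{-a}$, then $L_m\asymp2^{m(2/a-1)}$. If $w(k)\asymp k^{-2}(\log k)^b$, then $L_m\asymp m^{b/2}$. The two theorems therefore give:

**Corollary:** *Weights of order $k^{-a}$ guarantee convergence when $a>2$, whereas a single player with $1<a<2$ can prevent it. Weights of order $k^{-2}(\log k)^b$ guarantee convergence when $b<-2$, whereas a single player with $b>2$ can prevent it.*

Informally, the game works as follows. Players 2 and 3 do not react to player 1. In infinitely many time intervals of length about $T$, their play produces a three-state cycle whose period has order $\sqrt T$. The strategy $k^\circ$ is much better than all others in state 1, slightly worse than the rare ones in state 2, and best on average.

A player who tries a new strategy acquires regret in state 1. Inertia delays his return to $k^\circ$ until state 2. He therefore uses $k^\circ$ mostly at the times when it looks bad, and keeps leaving it. Heavy tails supply enough new strategies for this to continue.

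## 5. Discussion

(a) *Finite games.* Adaptive procedures leading to correlated equilibrium begin with Foster and Vohra [1997]. The theorem of Hart and Mas-Colell [2000] was extended by Cahn [2004] to wider classes of opponents and to the regret-based rules of Hart and Mas-Colell [2001]. Benaïm and Raimond [2008] study related self-interacting chains. All of this work uses finite strategy sets. Much faster convergence in finite games is available from other algorithms with richer feedback; see, for example, Anagnostides et al. [2022]. We do not claim that our rates are optimal.

(b) *Infinite games.* The closest earlier result is that of Stoltz and Lugosi [2007]. They obtain convergence to correlated equilibria on convex compact strategy sets, by regret-minimizing procedures based on fixed points. The passage from continuous to measurable deviations in our Proposition follows their approach. Dagan et al. [2024] and Peng and Rubinstein [2024] minimize swap regret over very large strategy sets by combining learners that run on different time scales. Soleymani, Farina and Jaillet [2026] treat gradient-type methods, and obtain full correlated equilibria when the strategy sets are intervals.

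One can also restart a finite no-swap-regret algorithm on finer and finer grids. So the existence of *some* convergent procedure is not new. What is new, to our knowledge, is that regret-matching itself converges in this generality, and that its convergence has a threshold.

(c) *Methods.* The quadratic potential, the freezing of transition probabilities over a block of periods, and the binomial expansion in Step M3 come from Hart and Mas-Colell [2000]. Estimates like that of Step M3, free of the size of the state space, are classical in connection with the zero–two law (Ornstein and Sucheston [1970]). Weighting infinitely many regrets by a fixed measure goes back at least to Lehrer [2003]. The picture of rarely visited states as traps recalls Bouchaud [1992]. The main new ingredients are the maximal inequality in Theorem A(ii) and the construction behind Theorem B.

(d) *Open cases.* Our two conditions leave a logarithmic gap, which contains $w(k)\asymp k^{-2}$. We also do not know whether Theorem B holds with two players.

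## Appendix 1. Proof of Theorem A

Let $\Pi^l_t$ be the transition matrix on $K^l$ that (2.2) assigns to player $l$ after period $t$, and let $\Pi_t:=\Pi^i_t$. Put $\Phi_t(j):=t^2\|R_t(j)\|^2$ and
$$g_t:=\sum_k\Pi_t(s^i_t,k)\,[u(k,s_t^{-i})-u(s_t)].$$
Write $n:=|F|$ and $\varepsilon:=\varepsilon_F$. The letter $C$ denotes varying constants that depend only on $\beta$. In Steps M2–M5, fix $t\ge n$ and $h_t$, and put $r:=\sqrt{\rho_t}$ and $v:=\lfloor\sqrt{t/n}\rfloor$.

- *Step M1:* $\Phi_t(j)-\Phi_{t-1}(j)\le2t\,\mathbf 1_{\{s^i_t=j\}}\,g_t$, and $|t\rho_t-(t-1)\rho_{t-1}|\le3$.

- *Step M2:* $\sum_k|\Pi^l_\tau(j,k)-\Pi^l_t(j,k)|\le4v/t$ for all $l$, $j$ and $t\le\tau\le t+v$. Also, $1-\Pi_t(j,j)\le p:=\min\{r,1-\beta\}$.

- *Step M3:* $\sum_k\big|[(\Pi_t)^{m+1}-(\Pi_t)^m](j,k)\big|\le a_m:=\sqrt{r/(\beta(m+1))}$ for all $j$ and $m\ge0$.

- *Step M4:* $\mathbf E\big[\sum_{\tau=t+1}^{t+v}g_\tau\mid h_t\big]\le C(\sqrt{rv}+v^2/t+\varepsilon rv)$.

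- *Step M5:* $\mathbf E[(t+v)\rho_{t+v}\mid h_t]\le t\rho_t+Cv\,[(n/t)^{1/3}+\varepsilon^2]$.

- *Step M6:* Part (i) holds.

- *Step M7:* Part (ii) holds.

Step M1 says that regret can grow only through the expected payoff gain from switching. We bound this gain in two ways. Over a block of periods the players move almost independently, so gains and losses nearly cancel (Steps M2–M6). For a single strategy $j$, the gain is bounded by the number of departures from $j$. Every departure needs an arrival, and arrivals have probability at most $w(j)$ per period (Step M7).

*Proof of Step M1:* Only the row $j=s^i_t$ of the matrix $tD_t$ changes in period $t$. Apply the convexity inequality $(a^+)^2-(b^+)^2\le2a^+(a-b)$ with $a=tD_t(j,k)$ and $b=(t-1)D_{t-1}(j,k)$. Multiplying by $w(k)$ and summing gives the first claim. Moreover $|(a^+)^2-(b^+)^2|\le2t$, so $t^2\rho_t$ changes by at most $2t$. Together with $\rho_{t-1}\le1$, this gives the second. ∎

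*Proof of Step M2:* We have $|D^l_\tau(j,k)-D^l_t(j,k)|\le2\Delta^lv/t$. By (2.3), the off-diagonal entries of a row change by at most $2v/t$ in total, and hence so does the diagonal entry. The second claim follows from Cauchy–Schwarz and the definition of $\beta$. ∎

*Proof of Step M3:* We may assume $p>0$. Write $\Pi_t=(1-p)I+pQ$ with $Q$ stochastic. Then $(\Pi_t)^m=\sum_lb_m(l)Q^l$, where $b_m$ is the binomial distribution with parameters $m$ and $p$. We have
$$\frac{b_m(l)}{b_{m+1}(l)}=\frac{m+1-l}{(m+1)(1-p)}.$$
If $B$ has distribution $b_{m+1}$, it follows that
$$\sum_l|b_{m+1}(l)-b_m(l)|=\frac{\mathbf E|B-(m+1)p|}{(m+1)(1-p)}\le\sqrt{\frac{p}{(1-p)(m+1)}}\le a_m.\qquad∎$$

*Proof of Step M4:* Obtain $\bar u$ from $u$ by fixing the strategies of the players outside $F$, so that $|u-\bar u|\le\varepsilon$. Define
$$G(s):=\sum_k\Pi_t(s^i,k)\,[\bar u(k,s^{-i})-\bar u(s)].$$
By Step M2, $|g_\tau-G(s_\tau)|\le4v/t+2\varepsilon r$ throughout the block.

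Let $P:=\bigotimes_{l\in F}\Pi^l_t$. The function $P^mG$ is obtained from $\bar u$ by applying $(\Pi_t)^{m+1}-(\Pi_t)^m$ in coordinate $i$ and stochastic matrices in the other coordinates. Hence $|P^mG|\le a_m$ everywhere.

For $t\le\tau<t+v$, the law of the $F$-coordinates of $s_{\tau+1}$ given $h_\tau$ is a product measure. By Step M2 it is within $\ell^1$-distance $4nv/t$ of $P(s_\tau,\cdot)$. Thus, for $1\le m\le v$,
$$\begin{aligned}\mathbf E[G(s_{t+m})\mid h_t]&=P^mG(s_t)+\sum_{l=0}^{m-1}\mathbf E\big[P^lG(s_{t+m-l})-P^{l+1}G(s_{t+m-l-1})\mid h_t\big]\\&\le a_m+\frac{4nv}t\sum_{l<m}a_l.\end{aligned}$$
Sum over $m$, using $nv^2\le t$ and $\sum_{l\le v}a_l\le C\sqrt{rv}$. ∎

*Proof of Step M5:* By Step M1 and $|g_\tau|\le1$,
$$(t+v)^2\rho_{t+v}\le t^2r^2+2t\sum_{\tau=t+1}^{t+v}g_\tau+2v^2.$$
By Step M4, the conditional expectation is at most $t^2r^2+Ctv(\sqrt{r/v}+v/t+\varepsilon r)$. Young's inequality gives
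$$C\big(\sqrt{r/v}+\varepsilon r\big)\le r^2+C'(v^{-2/3}+\varepsilon^2).$$
Also $v/t\le v^{-2/3}\le2(n/t)^{1/3}$. We obtain the bound $t(t+v)r^2+Ctv[(n/t)^{1/3}+\varepsilon^2]$. Divide by $t+v$. ∎

*Proof of Step M6:* Put $t_0:=n$, $v_m:=\lfloor\sqrt{t_m/n}\rfloor$ and $t_{m+1}:=t_m+v_m$. Summing Step M5 gives
$$t_m\rho_{t_m}\le Ct_m\big[(n/t_m)^{1/3}+\varepsilon^2\big]+M_m,$$
where $M$ is a martingale with $M_0=0$. By Step M1, $|M_{m+1}-M_m|\le6v_m$. Since $\sum_mv_m^2/t_m^2\le\sum_mv_mt_m^{-3/2}<\infty$, the strong law for martingales gives $M_m/t_m\to0$ a.s. This proves both assertions along $(t_m)$.

Between $t_m$ and $t_{m+1}$, the quantity $t\rho_t$ changes by at most $3\sqrt t$, which the bound absorbs. For $t<n$, use $\rho_t\le1$. ∎

*Proof of Step M7:* Write $w:=w(j)$, and define
$$\Lambda_t:=\sum_{\tau\le t}\mathbf P[s^i_\tau=j\ne s^i_{\tau+1}\mid h_\tau],\qquad I_t:=\sum_{\tau\le t}\mathbf P[s^i_\tau\ne j=s^i_{\tau+1}\mid h_\tau].$$
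By (2.2), $I_t\le wt$. Since $g_\tau$ is at most the probability of a switch, Step M1 gives $\|R_t(j)\|^2\le2\Lambda_t/t$. As $\Lambda_t$ is nondecreasing,
$$\sup_t\|R_t(j)\|\le2\sup_T\sqrt{\Lambda_T/T},$$
where $T$ runs over $1,2,4,\dots$ Because $s^i_1\ne j$,
$$M_T:=\sum_{\tau\le T}\Big(\mathbf 1_{\{s^i_{\tau+1}=j\}}-\mathbf P[s^i_{\tau+1}=j\mid h_\tau]\Big)=\mathbf 1_{\{s^i_{T+1}=j\}}+\Lambda_T-I_T.$$
Hence $\Lambda_T\le wT+M_T$ and $\mathbf E[\Lambda_T]\le wT$. The conditional variance of an increment of $M$ is at most the probability that the indicator changes. So $\mathbf E[M_T^2]\le\mathbf E[\Lambda_T+I_T]\le2wT$.

Consider first $T\le1/w$. We have $\Lambda_T=0$ unless $j$ has been played, an event of probability at most $wT$. By Cauchy–Schwarz, $\mathbf E\sqrt{\Lambda_T}\le wT$. These $T$ therefore contribute at most $\sum_{T\le1/w}w\sqrt T\le C\sqrt w$.

For the remaining $T$,
$$\mathbf E\Big[\sup_{T>1/w}\Lambda_T/T\Big]\le w+\sum_{T>1/w}\sqrt{2w/T}\le Cw.$$
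Jensen's inequality completes the proof. ∎

## Appendix 2. Proof of the Result for Heavy Tails

Weights $w/4$ with payoff $u^1$ generate the same play as weights $w$ with payoff $u^1/4$. Dividing $w$ by 4 preserves the hypothesis. So we may assume $\sum_kw(k)\le1/4$. We call $k^\circ$ *home*.

- *Step B1:* Some cofinite subset of $K\setminus\{k^\circ\}$ has a partition into finite blocks $B_m$, $m\ge m_0$, with total weights $\mu_m>0$, such that
$$w\le4^{-m}\text{ on }B_m,\qquad\mu_m\le(0.6)^m,\qquad\sum_{m\ge m_0}2^{-m}/\mu_m\le1.$$

We now define the game. Put $\varepsilon:=10^{-8}$. Let $\eta>0$ be small, depending only on $w(k^\circ)$, and put
$$\theta:=\eta^3/8,\qquad\lambda:=20000\,\eta^2,\qquad q_1:=1/\eta,\qquad q_2=q_3:=\eta^2.$$
In particular, we require $2\lambda<1/\eta$.

**Player 3** has menu $\{0,1,2,\dots\}$ and weights $4^{-e}$. Strategy $e$ belongs to *stage* $n(e):=\lfloor e/7\rfloor$. The seven residues of $e$ modulo 7, in order, are the *phases* rest, 0, 1, 2, 3, 4 and run. With $T_n:=2^{100\cdot10^n}$, his payoff is
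$$u^3(e):=\sum_{f<e}4^{f+1}/T_{n(f)}.$$
Add one limit point to each residue class, with that phase and with payoff $\lim_eu^3(e)<1/2$.

**Player 2**, the *clock*, has three *states* $1,2,3$, counted modulo 3, and four further strategies $P_0,\dots,P_3$. All seven weights are $1/25$. His payoff depends only on his own strategy and the phase:

| Phase | Payoff of player 2 |
|---|---|
| rest | $0$ |
| $0$ | $2$ for $P_0$; $1$ for state 1; $-2$ otherwise |
| $\ell=1,2,3$ | $2$ for $P_\ell$; $1$ for state $\ell+1$; $0$ for state $\ell$; $-2$ otherwise |
| $4$, run | $0$ for the three states; $-2$ otherwise |

**Player 1** has the one-point compactification $K\cup\{\infty\}$ as his strategy set. Put
$$c_m:=\sum_{l>m}2^{-l}/\mu_l.$$
Let $c(k):=c_m$ on $B_m$, $c(\infty):=0$, and $c(k):=1$ for the remaining $k\ne k^\circ$. His payoff is zero outside the run phase, and always zero at home. In the run phase, $k\ne k^\circ$ pays
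$$\gamma(s^2)-c(k),\qquad\text{where }\gamma(1):=-1,\quad\gamma(2):=\theta,\quad\gamma:=0\text{ elsewhere}.$$

All payoffs are continuous, and (2.3) holds for each player.

Let $t_n$ be the number of periods before player 3 first plays some $e\ge7n$. Stage $n$ is *available* if $t_n\le T_n^{1/4}$ and $s^3_{t_n+1}=7n$. An available stage is *orderly* if he passes through its seven phases in order, spending between $T_n$ and $1.2\,T_n$ periods in each. We say that an event *can be arranged* if its conditional probability is at least a positive constant, uniformly in the past and in all large $n$.

- *Step B2:* Almost surely, infinitely many stages are available. It can be arranged that an available stage is orderly.

Fix an available stage, and put $T:=T_n$, $\sigma:=\sqrt T$ and $b:=4T^{1/4}$. Condition on the history up to its first period and on an orderly path of player 3. His play does not depend on the others, so they still follow (2.2).

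Write $X(j,k):=tD_t(j,k)$ for cumulative regrets. They are at most $b$ in absolute value for player 2 when phase 0 begins, and for player 1 when the run begins. The run lies between periods $6T$ and $8.5T$. We pretend that its payoffs stay in force until $9T$; this does not affect play during the run. Below, $o(1)$ refers to $n\to\infty$, and constants $C$ may depend on $\eta$ and $w$.

- *Step B3:* It can be arranged, before the run, that from then on the clock stays in $\{1,2,3\}$ and moves only from $\ell$ to $\ell+1$, with a probability in $[q_\ell/\sigma,\,2q_\ell/\sigma]$ per period.

From now on we condition on a history of this kind.

- *Step B4:* Starting at any stopping time in the run, let $Y_l$ be the sum of $-\gamma(s^2)$ over $l$ consecutive periods, ending by $9T$. Then, conditionally on the past, $\mathbf P[Y_l<\theta l]\le C\sigma/l$.

Define
$$F(x,y):=\sum_m\mu_m(x-c_my)^+.$$
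Call $B_m$ *active* if $x>c_my$. For $y,v>0$, let $\chi_v(y)>0$ be the unique solution $x$ of $F(x,y)=v$.

- *Step B5:* (a) If $F(x,y)\le2/\eta$ and $B_m$ is active, then $y\le2^{m+2}/\eta$. (b) $\chi_v(y)$ is nondecreasing in $y$, and $\chi_v(y)/y$ decreases to $0$. (c) If $v<v'\le2/\eta$, then $\chi_{v'}(y)-\chi_v(y)\ge y^{2/3}$ for all large $y$.

- *Step B6:* Let $\kappa:=w(k^\circ)/1000$. There is $c^*>0$ such that the following holds for large $n$. Suppose that player 1 plays, for the first time in the run, a strategy $k\neq k^\circ$ with $c(k)\le c^*$. With conditional probability at least $1-\varepsilon$, his next switch is to home and he arrives when the clock is in state 2. The same event with state 1 has conditional probability at least $\kappa\eta^2$.

Number the periods that player 1 spends at home, from the start of the run, by $r=1,2,\dots$ Let $\xi_r$ be the state of the clock in the $r$-th one; if there is none by $9T$, put $\xi_r:=2$. Define
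$$x_r:=\frac1\sigma\sum_{r'\le r}\gamma(\xi_{r'}),\qquad y_r:=\frac r\sigma,\qquad F_r:=F(x_r,y_r).$$
Fix a large integer $\bar y$, independent of $n$, and put $\bar r:=\sigma\bar y$. In particular, we require $c_m\le c^*$ whenever $2^{m+2}/\eta\ge\bar y$. A strategy is *used* once it has been played in the run.

- *Step B7:* It can be arranged that home period $\bar r$ falls in the run, that at most one strategy besides home is used by then, and that $2\lambda<F_{\bar r}<1/\eta$.

Condition on such a start. Let $r_*$ be the first home period of the run, with $r_*\ge\bar r$, at which one of the following occurs:

1. $F_r\notin[\lambda,2/\eta]$;
2. the used members of some active block $B_m$ have total weight above $\varepsilon\mu_m$.

Put $r_*:=\infty$ if there is none. Home periods of the run with $\bar r\le r<r_*$ are *regular*. A regular period is *low* if $F_r\le2\lambda$, and *high* if $F_r\ge1/\eta$. Define functions on the states $(1,2,3)$, and corrected increments of $x$, by
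$$H^-:=(-4\eta,\ 0,\ -\eta/100),\qquad H^+:=(-\eta/3,\ 0,\ 0),$$
$$V^\pm_r:=\gamma(\xi_r)/\sigma+H^\pm(\xi_{r+1})-H^\pm(\xi_r).$$

- *Step B8:* Given the history up to home period $r$, the mean of $V_r^-$ is at least $\theta/(2\sigma)$ if $r$ is low. The mean of $V^+_r$ is at most $0$ if $r$ is high. In both cases the second moment is at most $C/\sigma$.

- *Step B9:* $\mathbf P[r_*=\infty]\ge1/2$.

- *Step B10:* Almost surely, at the end of infinitely many stages, the average regret of player 1 for not always staying home is at least $\theta/10$.

Steps B2 and B3 build the cycle, and Step B4 shows that home is best on average. The quantity $F_r$ measures the rate at which player 1 leaves home. When it is low, he mostly sees state 2 while at home, and $x_r$ rises. When it is high, his occasional returns in state 1 dominate, and $x_r$ does not rise. The costs $c_m$ retire each block before it is used up. So the rate stays in a fixed band, and he never settles at home.

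*Proof of Step B1:* Put $\nu_m:=\min_{l\le m}2^{-l}L_l\,(0.6)^{m-l}$. Then $\nu_m\le(0.6)^m$ and $\nu_{m+1}\le0.6\,\nu_m$. Moreover
$$2^{-m}/\nu_m\le\sum_{l\le m}(5/6)^{m-l}/L_l,$$
which is summable in $m$.

List $K$ in order of decreasing weight, and let $K_m$ be the longest tail of the list with total weight at most $\nu_m$. The set $\{w\le4^{-m}\}$ is a tail of weight $2^{-m}L_m\ge\nu_m$. Hence it contains $K_m$, and $K_m$ has weight at least $\nu_m-4^{-m}$. For large $m$, the block $B_m:=K_m\setminus K_{m+1}$ thus satisfies
$$\nu_m\ge\mu_m\ge0.4\,\nu_m-4^{-m}\ge\nu_m/3.$$
Take $m_0$ large. ∎

*Proof of Step B2:* Player 3 only moves upward. Suppose that by time $t$ he has spent $l$ periods at his current strategy $e$. He moves to $e+1$ with probability $(l/t)/T_{n(e)}$. His total probability of moving is
$$\frac lt\sum_{f>e}4^{-f}\big[u^3(f)-u^3(e)\big]=\frac lt\cdot\frac43\sum_{f\ge e}\frac1{T_{n(f)}}\le\frac lt\cdot\frac{10}{T_{n(e)}}.$$
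A stay at $e$ that begins after $t$ periods ends, in expectation, by time $2t+2T_{n(e)}$. Hence $\mathbf E[t_n]\le2^{7n+1}T_{n-1}$. By Markov's inequality and Borel–Cantelli, a.s. $t_n\le T_n^{1/4}$ for all large $n$.

Each move is a unit step with conditional probability at least $1/10$. So seven consecutive unit steps occur infinitely often, and infinitely many multiples of 7 are played.

In an available stage, consider a phase whose predecessors were as required. It lasts at least $T_n$ periods with probability at least $(1-10/T_n)^{T_n}$. In each of the next $0.2\,T_n$ periods, a unit step has probability at least $1/(9T_n)$, and any move has probability at most $10/T_n$. This proves the second claim. ∎

*Proof of Step B3:* We use the following observation, valid for $T\le t\le9T$. If a player's regrets from his current strategy are bounded above by $O(\sigma)$ for $O(\sigma)$ periods, it can be arranged that he stays throughout. If also his regret toward $k$ is at least $a\sigma$ on a subinterval of length $a\sigma$, for a constant $a>0$, it can be arranged that his first switch is to $k$ and falls in that subinterval. When he has no positive regret from his current strategy, he stays for sure.

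*Phase 0.* Put $\delta:=\eta^2/10$. If player 2 is not at $P_0$, arrange that he moves there directly, after between $\delta\sigma$ and $2\delta\sigma$ periods. All his regrets are then at most $\eta^2\sigma$ in absolute value.

Whenever he reaches $P_\ell$ in phase $\ell$, arrange that he stays for $\sigma$ periods. Since $P_\ell$ is best by a margin of at least 1, all regrets from it are then negative, and he stays until the phase ends.

*Phases $\ell=1,2,3$.* Inductively, he has spent the last $A\in[T/3,\,1.2T]$ periods of the previous phase at $P_{\ell-1}$. Up to $O(\sigma)$, his regrets toward $\ell$, $\ell+1$ and $P_\ell$ start at $-A$, $-4A$ and $-4A$. They grow by 2, 3 and 4 per period, and the others stay negative. So we can arrange that he moves to $\ell$ after $A/2+O(\sigma)$ periods.

Arrange next that he stays at $\ell$ for between $250q_\ell\sigma$ and $260q_\ell\sigma$ periods, and then moves to $P_\ell$. At that point
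$$249\,q_\ell\sigma\le X(\ell,\ell+1)\le261\,q_\ell\sigma,\qquad X(\ell,P_\ell)\le521\,q_\ell\sigma,$$
and his other regrets from $\ell$ are negative. At least $T/3$ periods of the phase remain, which continues the induction.

*Phase 4.* Up to $O(\sigma)$, his regrets from $P_3$ toward states 1, 2 and 3 start at $-A$, $-4A$ and $-2A$. Each grows by 2 per period, and the others stay negative. Arrange that he moves to state 1 after $A/2+O(\sigma)$ periods. Then arrange one lap of the cycle, with between $300q_\ell\sigma$ and $310q_\ell\sigma$ periods in state $\ell$.

This makes each $X(\ell,P_\ell)$ negative. Regrets between states no longer change, and regrets from states toward $P_0,\dots,P_3$ only decrease. The only possible move from $\ell$ is thus to $\ell+1$, with probability $X(\ell,\ell+1)/(25t)$. This lies in the stated interval for $6T\le t\le9T$. ∎

*Proof of Step B4:* We may assume that $l/\sigma$ is large. Let $N_\ell$ count the periods spent in state $\ell$. The number of moves out of $\ell$ is a quantity in $[q_\ell N_\ell/\sigma,\,2q_\ell N_\ell/\sigma]$, plus a martingale term of variance at most $2l/(\eta\sigma)$. The three numbers of moves differ by at most 1. By Chebyshev's inequality, outside an event of probability $C\sigma/l$,
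$$N_2,\ N_3\le2\eta^{-3}N_1+l/20.$$
Then $0.9\,l\le5\eta^{-3}N_1$, and $Y_l=N_1-\theta N_2\ge\frac34N_1-\theta l/20\ge\theta l$. ∎

*Proof of Step B5:* If $B_m$ is active, then
$$F(x,y)\ge\mu_{m+1}(c_m-c_{m+1})\,y=2^{-m-1}y,$$
which gives (a). For (b), note that $F$ is nonincreasing in $y$ and that $F(x,y)=yF(x/y,1)$. The function $F(\cdot,1)$ is continuous, vanishes at 0, and is strictly increasing on $[0,\infty)$.

For (c), the slope of $F$ in $x$ is the total weight of the active blocks. Where $F\le2/\eta$, this is at most $Cy^{-0.7}$, by (a) and $\mu_m\le2^{-0.7m}$. ∎

*Proof of Step B6:* Count $Y_l$ from the first period at $k$. After $l$ periods there, $X(k,k^\circ)$ is within $b+c^*l$ of $Y_l$. Every other regret from $k$ is at most $b+c^*l$.

Consider an ideal player who can switch only to home, and does so with probability $w(k^\circ)Y_l^+/t$. For fixed $L'$, the two players can be coupled to agree for $L'\sigma$ periods, or until the first switch, except with probability $c^*L'^2+o(1)$. We will choose $L'$ depending only on $\eta$, and then $c^*$ small. It thus suffices to prove the two bounds, with some slack, for the ideal player.

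Let $\tau$ be the first $l$ with $Y_l>0$. No switch is decided before $\tau$, and at $\tau$ the clock is in state 1. By Step B4 there is $L$ with $\mathbf P[\tau>L\sigma]\le\eta$. Put $L':=L+2\eta^{-3/2}$. Let $\zeta$ be the number of consecutive periods in state 1, starting with $\tau$. In the $j$-th of them, $Y\in(j-1,j]$.

Except with probability $O(\eta^{1/4})+o(1)$, we have $\tau\le L\sigma$ and $\eta^{5/4}\sigma+1\le\zeta\le\eta^{1/2}\sigma$, and the following stay in state 2 lasts more than $\eta^{-3/2}\sigma+1$ periods. Fix such a path of the clock. A switch is decided during the $\zeta$ periods with probability at most $\zeta^2/T\le\eta$. During the next $\lfloor\eta^{-3/2}\sigma\rfloor$ periods we have $Y\ge\eta^{5/4}\sigma/2$. The probability of no switch in these periods is therefore at most $\exp(-w(k^\circ)\eta^{-1/4}/20)$. For small $\eta$, he arrives in state 2 with probability at least $1-\varepsilon/2$.

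Finally, given the history up to $\tau$, we have $\zeta>\eta\sigma+1$ with probability at least $e^{-3}$. In that case a switch is decided in the first $\lfloor\eta\sigma\rfloor$ of these periods with probability at least $w(k^\circ)\eta^2/20$. So he arrives in state 1 with probability at least $2\kappa\eta^2$. ∎

*Proof of Step B7:* In the first $O(\sigma)$ periods of the run, all regrets of player 1 are $O(\sigma)$. The observation in Step B3 thus applies to both players.

If player 1 starts at $k\ne k^\circ$, keep him there while the clock is brought to state 1 and held there. Once $X(k,k^\circ)\ge\sigma$, bring him home.

Keep him at home for $\bar r$ periods. Within the first $2\sigma$ of them, bring the clock to state 2; at that point $x\ge-2$. Hold it there until $x$ reaches the midpoint of the interval $(\chi_{2\lambda}(\bar y),\chi_{1/\eta}(\bar y))$. Move it to state 3 within $\sigma$ further periods, and hold it there.

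By Step B5, for large $\bar y$ this interval has length above 2 and lies in $(0,\theta\bar y/2)$. So these moves are completed before home period $\bar r$, and $x_{\bar r}$ lies in the interval. ∎

*Proof of Step B8:* After home period $r$, $X(k^\circ,k)$ is within $b$ of $\sigma(x_r-c(k)y_r)$. The latter is negative when $c(k)=1$. So the probability $\pi_r$ of leaving home satisfies
$$\sigma\pi_r=(T/t)F_r+o(1),\qquad T/t\in[1/9,\,1/6].$$
In a regular period, a departure leads to an unused member of an active block with conditional probability at least $1-2\varepsilon$. By Steps B5(a) and B6, a departure then gives $\xi_{r+1}=2$ with probability at least $1-3\varepsilon$. It gives $\xi_{r+1}=1$ with probability at least $\kappa\eta^2/2$. Without a departure, $\xi_{r+1}$ is the next state of the clock.

*Low periods.* Here $2000\eta^2\le\sigma\pi_r\le10000\eta^2$. The transition probabilities of $\xi$, multiplied by $\sigma$, satisfy:

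| Transition | $1\to2$ | $2\to3$ | $2\to1$ | $3\to2$ | $3\to1$ |
|---|---|---|---|---|---|
| Bound | $\ge1/(2\eta)$ | $\le3\eta^2$ | $\le\eta^2/1000$ | $\ge1999\eta^2$ | $\le3\eta^2$ |

The transition $1\to3$ only raises $H^-$. In states 1, 2 and 3, the mean of $\sigma V^-_r$ is therefore at least, respectively,
$$-1+2,\qquad\eta^3(0.125-0.03-0.004),\qquad\eta^3(19.99-12).$$
Each of these is at least $\theta/2$.

*High periods.* Here $1/(10\eta)\le\sigma\pi_r\le1/(2\eta)$. In state 1, the mean of $\sigma V^+_r$ is at most
$$-1+\frac\eta3\Big(\frac2\eta+\frac1{2\eta}\Big)<0.$$
In states 2 and 3 it is at most $\theta-\kappa\eta^2/60$, which is negative for small $\eta$.

In both cases $\xi_{r+1}\ne\xi_r$ has probability at most $C/\sigma$. This gives the second-moment bound. ∎

*Proof of Step B9:* We first bound the used weight. Let $J(y)$ count the first visits in the run to strategies with $c(k)\le c^*$, made during absences from home that begin at regular periods $r\le\sigma y$. Since $\sigma\pi_r\le1/(2\eta)$ in regular periods, the expected number of these absences is at most $y/(2\eta)$. By Step B6, each such visit ends its absence with conditional probability at least $1/2$. Hence $\mathbf E[J(y)]\le y/\eta$.

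Suppose that $F_{r_*}\in[\lambda,2/\eta]$, so that $r_*$ is caused by an active block $B_m$. By Step B5(a), $\bar y\le y_{r_*}\le2^{m+2}/\eta$. Thus
$$4^{-m}\big(1+J(2^{m+2}/\eta)\big)>\varepsilon\mu_m.$$
By Markov's inequality this has probability at most $C2^{-m}/\mu_m$. By Step B1, the sum over all $m$ with $2^{m+2}/\eta\ge\bar y$ is below $1/4$ when $\bar y$ is large.

Next, let $M^-_r$ be the sum of the conditionally centered variables $V^-$ over the low periods up to $r$. Define $M^+_r$ in the same way from $V^+$ and the high periods. These are martingales, and $\mathbf E[(M^\pm_r)^2]\le Cy_r$ by Step B8. Apply Kolmogorov's inequality on dyadic ranges of $y_r$. Outside an event of probability $C\bar y^{-1/3}<1/4$,
$$|M^\pm_r|\le y_r^{2/3}/4\quad\text{for all }r\ge\bar r.$$
We show that $F_{r_*}$ then cannot lie outside $[\lambda,2/\eta]$. Write $y:=y_{r_*}$.

Suppose $F_{r_*}<\lambda$. Let $r\ge\bar r$ be the last earlier home period with $F_r>2\lambda$. All home periods strictly between $r$ and $r_*$ are low. Sum $V^-$ over them. The terms $H^-$ telescope, and the boundary terms total at most 1. So
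$$x_{r_*}\ge\chi_{2\lambda}(y_r)+\frac\theta2(y-y_r)-\frac{y^{2/3}}2-1.$$
By Step B5(b), for large $\bar y$,
$$\chi_{2\lambda}(y)-\chi_{2\lambda}(y_r)\le\frac{\chi_{2\lambda}(y_r)}{y_r}(y-y_r)\le\frac\theta2(y-y_r).$$
Step B5(c) now gives $x_{r_*}\ge\chi_\lambda(y)$, a contradiction.

Suppose $F_{r_*}>2/\eta$. Let $r\ge\bar r$ be the last earlier home period with $F_r<1/\eta$. The home periods in between are high. Summing $V^+$ and using Step B5(b) and (c),
$$x_{r_*}\le\chi_{1/\eta}(y_r)+y^{2/3}/2+1\le\chi_{2/\eta}(y),$$
again a contradiction. ∎

*Proof of Step B10:* Let $Y$ be the sum of $-\gamma(s^2)$ over the whole run, and $x$ the last value of $x_r$ in it. Since $c\ge0$,
$$\sum_{\tau\text{ in the run}}\big[u^1(k^\circ,s^{-1}_\tau)-u^1(s_\tau)\big]\ \ge\sum_{\tau\text{ in the run}:\ s^1_\tau\ne k^\circ}-\gamma(s^2_\tau)\ =\ Y+\sigma x.$$
By Steps B7 and B9, it can be arranged that $r_*=\infty$. Then $F_r\ge\lambda$ at the last home period, so $x>0$. By Step B4, $Y<\theta T$ has probability at most $C/\sigma=o(1)$. So the joint event $x>0$ and $Y\ge\theta T$ can be arranged as well.

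The periods before the run contribute at least $-b$. On this event, the average regret at the end of the stage is at least
$$(\theta T-b)/(9T)\ge\theta/10.$$

Together with Steps B2 and B3, this shows that every large available stage has this outcome with conditional probability bounded away from zero. The outcome is determined by the history up to period $t_{n+1}+1$, and a.s. infinitely many stages are available. Lévy's conditional Borel–Cantelli lemma shows that it occurs infinitely often a.s.

Finally, $s\mapsto u^1(k^\circ,s^{-1})-u^1(s)$ is continuous. So some accumulation point of $(z_t)$ gives it an integral of at least $\theta/10$, and is not a coarse correlated equilibrium. This proves Theorem B. ∎
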